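\documentclass{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\E{\mathrm{E}}
\def\P{\mathrm{P}}
\def\R{\mathbb{R}}
\def\Z{\mathrm{Z}}
\def\I{\mathbb{I}}
\def\O{\mathcal{O}}
\def\F{\mathcal{F}}
\def\AA{\mathcal{A}}
\def\LL{\mathcal{L}}
\def\QQ{\mathcal{Q}}
\def\mstep{\bar{\mathrm{g}}}
\def\eps{\epsilon}
\def\sgn{\mathop{\mathrm{sgn}}}
\def\dist{\mathop{\mathrm{dist}}}

\title{Limit laws for stochastic approximation with multiplicative step size adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the algorithm $x_t=x_{t-1}-\gamma_{t-1}y_t$, $y_t=\varphi(x_{t-1})+\xi_t$, whose step size is multiplied by $u>1$ (up to a fixed bound) when two consecutive measurements agree in sign, and by $d<1$ when they do not. Plakhov and Cruz showed that it converges a.s. for $ud<1$ and diverges a.s. for $ud>1$. We ask how the iterate is distributed, and find its limit laws on both sides of this threshold and in the window between them. Put $\eps=\ln(ud)/\ln(u/d)$, and let the zeros of $\varphi$ be simple. As $\eps\to0^-$, the error of the limit point has order $|\eps|^{1/2}$ and a parabolic limit density. As $\eps\to0^+$, the divergent algorithm has the same order of accuracy, and its stationary law is asymptotically Cauchy. For $ud=1$ the error at time $t$ has order $t^{-1/4}$ and an explicit non-Gaussian limit law. Thus, if $u$ is fixed and $d\uparrow1/u$, precision $\varrho$ costs on the order of $\varrho^{-4}$ measurements. In all these regimes the zeros are chosen with the same limit probabilities, which are positive for unstable zeros too. When the zeros have different orders, only those of the highest order are chosen.
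\end{abstract}

\section{Introduction}

Let $\varphi:\R\to\R$ be a function whose values are available only with a random error. To locate a zero of $\varphi$, the Robbins--Monro method \cite{RM} forms the sequence
\begin{equation}\label{alg}
x_t=x_{t-1}-\gamma_{t-1}y_t,\qquad y_t=\varphi(x_{t-1})+\xi_t,\qquad t=1,2,\ldots
\end{equation}
The distribution of its output is well understood. For suitable step sizes of order $1/t$, the error is asymptotically normal of order $t^{-1/2}$ \cite{NH}, and under nondegenerate noise the linearly unstable zeros are a.s. avoided \cite{Pem}. Kesten \cite{Kes} proposed to reduce the step size only when $y_t$ changes sign. His rule and its generalizations retain convergence and asymptotic normality \cite{DJ,PC04,Cruz}.

In the training of neural networks, the same signs are often used to change the step size by constant factors \cite{SA,RB}. Plakhov and Cruz \cite{PC} analyzed the following rule of this type:
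\begin{equation}\label{rule}
\gamma_t=\left\{
\begin{array}{ll}
\min\{u\gamma_{t-1},\,\mstep\} & \text{ if } y_{t-1}y_t>0,\\
d\gamma_{t-1} & \text{ if } y_{t-1}y_t\le0,
\end{array}\right.\qquad 0<d<1<u.
\end{equation}
For atomless noise with zero mean and zero median, they proved that $\{x_t\}$ a.s. diverges if $ud>1$. If $ud<1$, it a.s. converges to a point of an explicit neighborhood of the zero set $\Z$ of $\varphi$, and this neighborhood shrinks to $\Z$ as $d\uparrow1/u$. They noted, without quantifying it, that the gain in precision slows the algorithm down, and they left the case $ud=1$ open.

In this paper we ask \textit{how the output of the algorithm (\ref{alg}), (\ref{rule}) is distributed, whether or not its trajectory converges}. We know of no earlier limit law for this algorithm. It turns out that the order of accuracy is the same on the two sides of the threshold, while the shape of the law changes. Near a simple zero, the error has order $|ud-1|^{1/2}$, with a parabolic density below the threshold and a Cauchy density above it. When $ud-1$ is of order $t^{-1/2}$ or smaller, the error has order $t^{-1/4}$, and a one-parameter family of limit laws appears. Moreover, the set of zeros that the algorithm chooses is determined by their order of vanishing, regardless of their stability.

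Several ideas used below come from elsewhere. The logarithm of $\gamma_t$ resembles a random walk with small drift, as in models of on-off intermittency (see, e.g., \cite{GH}). Concentration of a random walk near a point where its holding times become long is the mechanism of subrecoil laser cooling. Scaling laws for that problem are derived by renewal theory in \cite{BBAC,BB,BRA}, and our passage from single excursions to a fixed time follows the same scheme, which goes back to the Dynkin--Lamperti theorem \cite{Ber}. Our use of test functions is of the kind described in \cite{MPW}. In the cooling models the law of the holding time is prescribed. Here it is generated by the algorithm, and most of the work goes into a local limit theorem for the position at which the algorithm comes to rest.

The result is stated in section 2 and proved in section 3.

\section{Description of the process and statement of the main result}

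The numbers $u$ and $\mstep$ are fixed throughout, and $d$ varies near $1/u$. Put
$$
\eps=\frac{\ln(ud)}{\ln(u/d)},\qquad h=\frac12\ln\frac ud,\qquad
s_t=\sgn y_t,\qquad n_t=\frac1h\ln\frac{\mstep}{\gamma_t}.
$$
We call $n_t\ge0$ the \textit{depth}. In these variables the rule (\ref{rule}) reads
\begin{equation}\label{depth}
n_t=(n_{t-1}-s_{t-1}s_t-\eps)^+ .
\end{equation}
We fix arbitrary $x_0\in\R$, $\gamma_0\in(0,\mstep]$, $s_0=\pm1$, and apply (\ref{depth}) from $t=1$ on. Then $\zeta_t=(x_t,n_t,s_t)$ is a Markov chain. The assumptions are as follows.

\begin{description}
\item[A1] The $\xi_t$ are i.i.d., $\E\xi_1=0$, $\E\xi_1^4<\infty$, and $\P(\xi_1>0)=1/2$.
\item[A2] $\xi_1$ has a positive, absolutely continuous density $f$ such that
$\int(1+|y|)\,|f'(y)|\,dy<\infty$.
\item[A3] $\varphi\in C^1(\R)$, $M:=\sup|\varphi'|<\infty$, and $\mstep M\le1$.
\item[A4] $\liminf_{|x|\to\infty}\varphi(x)\sgn x>0$.
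\item[A5] $\Z=\{z_1<\dots<z_J\}$ is finite, and $|\varphi(x)|\sim a_j|x-z_j|^{r_j}$ as $x\to z_j$, for some $a_j>0$, $r_j\ge1$.
\end{description}

\begin{remark}
Gaussian, Laplace and logistic errors satisfy A1 and A2. Compared with \cite{PC}, we require more regularity of the noise and of the zeros, and $\mstep M\le1$ in place of $\mstep M<2$. We do not need the inequality of \cite{PC} relating $|\varphi|$ at infinity to the variance of the noise.
\end{remark}

Let $j(x)$ be the index of the zero nearest to $x$ (the smaller one in case of a tie). Denote
$$
r=\max_j r_j,\qquad \alpha=\frac12+\frac1{4r},\qquad
v(x)=(2f(0)a_j)^{1/r_j}(x-z_j),\quad j=j(x),
$$
$$
m(x)=\E\sgn(\varphi(x)+\xi_1),\qquad
\kappa(\mu,\lambda)=\sqrt{\mu^2+2\lambda}-\mu .
$$
Then $m^2(x)\sim|v(x)|^{2r_j}$ as $x\to z_j$, and $|m|$ is bounded away from zero outside any neighborhood of $\Z$.

The following informal argument explains the result. At large depth, $x_t$ hardly moves, so the signs are nearly independent with mean $m$. By (\ref{depth}), the depth then resembles a Brownian motion with drift $-\mu$, where $\mu=m^2+\eps$. The rate at which its excursions outlast an exponential time with parameter $\lambda$ is proportional to $\kappa(\mu,\lambda)$. As $\lambda\to0$, this rate tends to $2|\mu|$ if $\mu<0$, and is equivalent to $\lambda/\mu$ if $\mu>0$. For $\mu=v^2+\eps$ one obtains a parabola and a Cauchy density, respectively.

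To describe the intermediate laws, let $\mathcal N$ be a standard normal variable, and put, for $\theta\in\R$,
$$
N(\mu,\tau)=2\,\E\big(\tau^{-1/2}\mathcal N-\mu\big)^+,\qquad
\Psi_\theta(\lambda)=\int_\R\kappa(\theta+|v|^{2r},\lambda)\,dv .
$$
One has $-\partial_\tau N=(2\pi\tau^3)^{-1/2}e^{-\mu^2\tau/2}$ and $N(\mu,\infty)=|\mu|-\mu$, whence
\begin{equation}\label{lap}
\kappa(\mu,\lambda)=\lambda\int_0^\infty e^{-\lambda\tau}N(\mu,\tau)\,d\tau .
\end{equation}
So $\Psi_\theta$ is the Laplace exponent of a driftless subordinator, killed if $\theta<0$, whose L\'evy measure is infinite and has the tail $\int N(\theta+|v|^{2r},\tau)\,dv$. (Killing is counted as a jump to $+\infty$.) Let $U_\theta$ be its potential measure, that is, the measure on $[0,\infty)$ with Laplace transform $1/\Psi_\theta$. Define
\begin{equation}\label{qdef}
q_\theta(\tau,v)=\int_{[0,\tau)}N(\theta+|v|^{2r},\tau-a)\,U_\theta(da).
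\end{equation}

Given a probability vector $(w_1,\ldots,w_J)$, we say that a family of random variables $X$ \textit{has profile $q$ on the scale $\ell$} if $\big(j(X),\,v(X)/\ell\big)$ converges in law to a pair of independent variables, the first with distribution $(w_j)$ and the second with density proportional to $q$.
\vspace{2mm}

\textbf{Theorem} \textit{Let A1--A5 hold. There is a probability vector $(w_j)$, not depending on the initial state, such that $w_j>0$ if and only if $r_j=r$, and the following statements are true.}

\textit{(a) For small $\eps<0$ the limit $x_\infty=\lim x_t$ exists a.s. As $\eps\to0^-$, it has profile $(1-|v|^{2r})^+$ on the scale $|\eps|^{1/(2r)}$. The same holds for $x_t$ if $\eps\to0$ and $\eps\sqrt t\to-\infty$.}

\textit{(b) If $t\to\infty$ and $\eps\sqrt t\to\theta\in\R$, then $x_t$ has profile $q_\theta(1,\cdot)$ on the scale $t^{-1/(4r)}$. For $\theta=0$, and in particular for $ud=1$, this profile is the density of}
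$$
\mathcal E\cdot(\mathcal X/\mathcal B)^{1/(4r)}.
$$
\textit{Here $\mathcal E,\mathcal X,\mathcal B$ are independent, $\mathcal E$ has density proportional to $(1-|v|^{2r})^+$, $\mathcal X$ is chi-square with $2\alpha+1$ degrees of freedom, and $\mathcal B$ is $\mathrm{Beta}(1-\alpha,\alpha)$.}

\textit{(c) For small $\eps>0$ the law of $x_t$ converges in total variation to a stationary law. As $\eps\to0^+$, this law has profile $(1+|v|^{2r})^{-1}$ on the scale $\eps^{1/(2r)}$.}
\vspace{2mm}

In the joint limits, $d$ is constant during each run and depends on the horizon $t$. The existence of $x_\infty$ is due to \cite{PC}; we rederive it because our assumptions differ. Taking $r=1$, and passing to subsequences along which $\eps\sqrt t$ has a limit, one obtains
\vspace{2mm}

\textbf{Corollary} \textit{Let A1--A4 hold, let $\varphi$ have a single zero $z$, and let $k=2f(0)\varphi'(z)\ne0$. Then}

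\textit{(a) as $d\uparrow1/u$, the law of $k|\eps|^{-1/2}(x_\infty-z)$ tends to the law with density $\frac34(1-v^2)^+$;}

\textit{(b) for $d=1/u$, $k\,t^{1/4}(x_t-z)$ converges in law to $\mathcal E(\mathcal X/\mathcal B)^{1/4}$, where $\mathcal X$ has $5/2$ degrees of freedom and $\mathcal B$ is $\mathrm{Beta}(1/4,3/4)$;}

\textit{(c) as $d\downarrow1/u$, the stationary law of $k\eps^{-1/2}(x_t-z)$ tends to the standard Cauchy law;}

\textit{(d) if $t\to\infty$ and $d\to1/u$ in any way with $ud\le1$, then the ratio $|x_t-z|/(|\eps|^{1/2}+t^{-1/4})$ and its reciprocal are bounded in probability.}
\vspace{2mm}

By (d), precision $\varrho$ requires on the order of $\varrho^{-4}$ measurements, compared with $\varrho^{-2}$ for the algorithms of Robbins--Monro and Kesten.

\begin{remark}
The neighborhood of $\Z$ found in \cite{PC} is $\{x:m^2(x)\le-\eps\}$. If all zeros are simple, statement (a) shows that the law of $x_\infty$ asymptotically fills all of it, including the components around unstable zeros. An unstable zero can even take all the weight. For $\varphi(x)=x^3(x^2-1)/(1+x^4)$, the zeros $\pm1$ are simple and stable, and $0$ is unstable of order three. Hence $x_\infty\to0$ in probability as $d\uparrow1/u$.
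\end{remark}

\begin{remark}
The weights $w_j$ are defined in (\ref{weights}) through an occupation density; we have no closed formula for them. The regime $\eps\sqrt t\to+\infty$ is not treated at finite deterministic times. At a geometrically distributed time, Lemma~\ref{Lgeom} covers all regimes at once.
\end{remark}

\section{Proof of the theorem}

The proof rests on eleven lemmas. Lemmas 1--3 give a priori bounds on an excursion of the step size from $\mstep$. Lemmas 4--6 establish the local limit theorem for $\eps=0$. Lemmas 7--9 evaluate one excursion for small $\eps$, and Lemmas 10 and 11 put the excursions together.

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless indicated otherwise, they depend only on $\varphi,f,u,\mstep$. We always take $|\eps|$ small, write $\F_t$ for the natural filtration, and put
$$
p_s(x)=\P\big(\sgn(\varphi(x)+\xi_1)=s\big)=(1+sm(x))/2 .
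$$
By A2, $(1+|y|)f(y)\le C$. In particular, $m$ is Lipschitz.

\begin{lemma}\label{Lstep}
Let $|x'-x|\le2\gamma|\varphi(x)+\xi|$. Then $|m(x')-m(x)|\le C\gamma(1+|\xi|)$. If $F:\R\to[0,1]$ vanishes outside $[z_1-1,z_J+1]$ and has Lipschitz constant $A\ge1$, then $|F(x')-F(x)|\le CA\gamma(1+|\xi|)$.
\end{lemma}

\textit{Proof.} Both functions are bounded, so we may assume that $\gamma(1+|\xi|)\le1/(4M)$. Then
$$
|\varphi(x')-\varphi(x)|\le2M\gamma(1+|\xi|)(1+|\varphi(x)|)\le(1+|\varphi(x)|)/2 .
$$
Hence $f\le C/(1+|\varphi(x)|)$ between $-\varphi(x)$ and $-\varphi(x')$, which gives the first bound. If $x$ or $x'$ lies in $[z_1-1,z_J+1]$, the same inequality shows that $|\varphi(x)|\le C$, which gives the second. \hfill$\Box$
\vspace{2mm}

Given $m\in[-1,1]$ and $s=\pm1$, let $\sigma$ be a random sign with mean $m$, and put $\Delta=(s+m)\sigma-ms$. Then $\E\Delta^2=m^4+(s+m)^2(1-m^2)$, and
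\begin{equation}\label{Delta}
|\Delta|\le3,\qquad \E\Delta=m^2,\qquad \E\Delta^2\ge c,\qquad \E\Delta^2=1+O(|m|).
\end{equation}
Introduce the corrected depth $X_t=n_t-m(x_t)s_t$. By (\ref{depth}) and Lemma \ref{Lstep},
\begin{equation}\label{Xinc}
X_{t+1}=X_t-\Delta-\eps+O\big(\min\{1,\gamma_t(1+|\xi_{t+1}|)\}\big),
\end{equation}
where $\Delta$ is formed from $m=m(x_t)$, $s=s_t$, $\sigma=s_{t+1}$. The error term also covers the truncation in (\ref{depth}), which can occur only if $\gamma_t\ge c$.

Call $t\ge1$ a \textit{reset} if $n_{t-1}<1/2$ and $s_{t-1}=s_t$. At a reset, $n_t=0$. Denote the successive resets by $T=T_1,T_2,\ldots$; they may be infinite.

\begin{lemma}\label{Locc}
For every initial state, every integer $p\ge1$, and $1\le l\le c/|\eps|$,
$$
\E\sum_{t<T}\gamma_t^{1/2}\le C,\qquad
\big\|\#\{t<T:n_t\le l\}\big\|_p\le C_p\,l^2 .
$$
\end{lemma}

\textit{Proof.} If $y_k>0$, then A3 gives $\varphi(x_k)\ge\varphi(x_{k-1})-y_k=-\xi_k$, so that $y_{k+1}\ge\xi_{k+1}-\xi_k$. Therefore, if $\varphi(x_t)\ge0$, the event $0<\xi_{t+1}<\dots<\xi_{t+i}$ produces $i$ positive signs in a row. Its probability is $2^{-i}/i!$. The case $\varphi(x_t)\le0$ is symmetric. Thus, from any state of depth at most $k\in\mathbb N$, a reset occurs within $2k+6$ steps with probability at least $c_k>0$. Consequently,
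\begin{equation}\label{shallow}
\E\,\#\{t<T:n_t\le k\}\le C_k .
\end{equation}
For $0<\vartheta\le\max\{1,h\}$, formulas (\ref{Delta}), (\ref{Xinc}) and Taylor's formula give
$$
\E[e^{-\vartheta X_{t+1}}\,|\,\F_t]-e^{-\vartheta X_t}\ge
\vartheta e^{-\vartheta X_t}(c\vartheta-|\eps|-C\gamma_t).
$$
For $\vartheta=h/2$, the right side is at least $c\gamma_t^{1/2}-C\,\I(n_t\le k)$ with a fixed large $k$. For $\vartheta=1/l$, it is at least $cl^{-2}\,\I(n_t\le l)-C\gamma_t$. Since $0\le e^{-\vartheta X_t}\le C$, summation over $t<T$ and (\ref{shallow}) yield the first bound, and then the second one with $p=1$.

To obtain higher moments, consider $\Sigma_k=\sum_{k\le t<T}\eta_t$, where $\eta_t\ge0$ is a fixed function of $(\zeta_t,\xi_{t+1})$ and $\Sigma_0<\infty$ a.s. Expand $\Sigma_0^p=\sum_{t<T}[(\eta_t+\Sigma_{t+1})^p-\Sigma_{t+1}^p]$ and use the Markov property at time $t+1$. This gives
\begin{equation}\label{Kac}
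\sup\E\Sigma_0^p\le\sum_{i=1}^p\binom pi\,\sup\E\Sigma_0^{p-i}\cdot\sup\E\sum_{t<T}\eta_t^i ,
\end{equation}
the suprema being over initial states. Take $\eta_t=\I(n_t\le l)$ and use induction on $p$. \hfill$\Box$

\begin{lemma}\label{Lx}
For every initial state, $\|\sup_{t\le T}|x_t|\,\|_4\le C(1+|x_0|)$. Moreover,
\begin{equation}\label{lyap}
\E[x_{t+1}^2-x_t^2\,|\,\F_t]\le\gamma_t(C-c|x_t|).
\end{equation}
\end{lemma}

\textit{Proof.} For $\gamma\le\mstep$ the map $x\mapsto x-\gamma\varphi(x)$ is nondecreasing, fixes $z_1$ and $z_J$, and moves the points outside $[z_1,z_J]$ toward this interval. So it does not increase the distance to the interval, and
$$
\sup_{t\le T}|x_t|\le C+|x_0|+\sum_{t<T}\gamma_t|\xi_{t+1}| .
$$
The last sum has a bounded fourth moment by (\ref{Kac}), A1 and Lemma \ref{Locc}.

The left side of (\ref{lyap}) equals $\gamma_t(-2x_t\varphi(x_t)+\gamma_t\varphi^2(x_t)+\gamma_t\E\xi_1^2)$. It remains to use $\mstep|\varphi(x)|\le|x|+C$ and A4. \hfill$\Box$
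\vspace{2mm}

In Lemmas 4--6 we take $\eps=0$ and start from a state $\omega$ of depth zero. The depth is then an integer, and the step size at depth $n$ is $g_n=\mstep u^{-n}$. Let
$$
\Gamma(dx,n,s)=\sum_{t\ge0}\P_\omega(t<T,\ x_t\in dx,\ n_t=n,\ s_t=s).
$$
For $n\ge1$ this measure has the density
\begin{equation}\label{Gdef}
G(x,n,s)=\sum_{\sigma=\pm1}\ \int_{s(x'-x)>0}\frac1g\,
f\Big(\frac{x'-x}g-\varphi(x')\Big)\,\Gamma(dx',n+\sigma s,\sigma).
\end{equation}
Here and in the next display, $g=g_{n+\sigma s}$. By Lemma \ref{Locc}, $G\le C_n$ at depth $n$. For $n\ge2$ one has $G=KG$, where
$$
KV(x,n,s)=\sum_{\sigma=\pm1}\ \int_{sy>0}V(x+gy,n+\sigma s,\sigma)\,f\big(y-\varphi(x+gy)\big)\,dy .
$$
Let $G^D$ be defined in the same way for the process killed on reaching depth $D$. Then $G^D=KG^D$ for $2\le n<D$, $G^D=0$ for $n=D$, and $G^D\uparrow G$ as $D\to\infty$.

We work at depths $n\ge k_0$, where $k_0\ge2$ is a large constant; in particular, $gM\le1/2$. The substitution $\xi=y-\varphi(x+gy)$ is then increasing, and
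\begin{equation}\label{subst}
\begin{array}{c}
sy>0\iff s(\varphi(x)+\xi)>0,\qquad |y|\le2|\varphi(x)+\xi|,\\[1mm]
|dy/d\xi-1|\le2gM\le1 .
\end{array}
\end{equation}
In particular, $K1\le4p_s$.

For a function $\phi(m,Y)$, denote
$$
[\phi](x,n,s)=p_s(x)\,\phi(m,Y),\qquad
\LL\phi=\E\phi(m,Y+\Delta)-\phi(m,Y),
$$
where $m=m(x)$ and $Y=n+ms$. Suppose that $|\phi|$ and the Lipschitz constant of $\phi$ on $[-1,1]\times[n-2,n+2]$ do not exceed $A$. Make the substitution (\ref{subst}) in $K[\phi]$, and replace $m(x+gy)$ by $m(x)$ with the help of Lemma \ref{Lstep}. Since $n+\sigma s+m\sigma=Y+\Delta$, the result is
\begin{equation}\label{Kphi}
K[\phi]-[\phi]=p_s\,\LL\phi+O(Ag_n).
\end{equation}

By (\ref{Delta}), there is a constant $\Theta\ge1$ such that
\begin{equation}\label{expo}
\vartheta(\vartheta/\Theta-m^2)\le e^{\vartheta Y}\LL e^{-\vartheta Y}\le\vartheta(\Theta\vartheta-m^2),
\qquad0<\vartheta\le1 .
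\end{equation}
Fix $\lambda_0>0$ so small that $4\Theta\lambda_0<\min\{1,h/2\}$ and the set $\{x:m^2(x)\le2\lambda_0\}$ is compact. For $0<\lambda\le\lambda_0$ put
$$
\iota_\lambda=\min\{1,(2-m^2/\lambda)^+\},\qquad
\vartheta_+=4\Theta\lambda,\qquad \vartheta_-=\lambda/(2\Theta),
$$
$$
\phi^+_\lambda=\iota_\lambda\,(1-e^{-\vartheta_+Y}),\qquad
\phi^-_\lambda=(1-\iota_\lambda)(1-e^{-\vartheta_-Y}).
$$
Then (\ref{expo}) gives
\begin{equation}\label{signs}
\begin{array}{ll}
\LL e^{-\vartheta_+Y}\ge c\lambda^2e^{-\vartheta_+Y}&\text{ where }\iota_\lambda>0,\\[1mm]
\LL e^{-\vartheta_-Y}\le-c\lambda^2e^{-\vartheta_-Y}&\text{ where }\iota_\lambda<1 .
\end{array}
\end{equation}
For $\phi_\lambda^\pm$ one can take $A=Cn\sqrt\lambda$ in (\ref{Kphi}). Therefore
\begin{equation}\label{phipm}
K[\phi^+_\lambda]\le[\phi^+_\lambda]+C\sqrt\lambda\,g_n^{1/2},\qquad
K[\phi^-_\lambda]\ge[\phi^-_\lambda]-C\sqrt\lambda\,g_n^{1/2}.
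\end{equation}

Finally, with $\lambda=\lambda_0$, define
$$
B=\big[1-\iota_{\lambda}e^{-\vartheta_+Y}+(1-\iota_{\lambda})e^{-\vartheta_-Y}\big]+g_n^{1/2}.
$$
By (\ref{Kphi}) and (\ref{signs}),
$$
KB-B\le-cp_se^{-\vartheta_+n}+Cg_n+Cp_sg_n^{1/2}-g_n^{1/2}.
$$
Since $\vartheta_+<h/2$, we can fix $k_0$ so that for $n\ge k_0$
\begin{equation}\label{Bprop}
B-KB\ge g_n^{1/2}/2,\qquad B\ge g_n^{1/2},\qquad |B-p_s|\le Ce^{-cn}.
\end{equation}

\begin{lemma}\label{Lmax}
Let $k_0\le k<D$ and $A\ge0$. Let $V$ be a bounded measurable function on the strip $k\le n\le D$ such that $V\le Ag_k^{1/2}$ for $n=k$, $V\le A$ for $n=D$, and
$$
V\le KV+A(g_n^{1/2}+D^{-2})\qquad\text{for }k<n<D .
$$
Then $V\le CA$, where $C$ does not depend on $k$ or $D$.
\end{lemma}

\textit{Proof.} On $0\le Y\le D+2$, the function $\phi=2-Y^2/(D+2)^2-e^{Y-D-2}$ is nonnegative and decreasing, and it is bounded and Lipschitz uniformly in $D$. By (\ref{Delta}) and Taylor's formula,
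$$
\LL\phi\le-c\big(D^{-2}+\I(n=D-1)\big),\qquad k<n<D .
$$
Put $W=C_2B+C_1[\phi]+D^{-2}+\I(n=D)$. Inside the strip, (\ref{Kphi}), (\ref{Bprop}) and $K1\le4p_s$ give
$$
W-KW\ge\tfrac12C_2g_n^{1/2}-CC_1g_n+D^{-2}+(cC_1-4)\,p_s\big(D^{-2}+\I(n=D-1)\big).
$$
Choose $C_1$, and then $C_2\ge1$, so that the right side is at least $g_n^{1/2}+D^{-2}$. Note that $D^{-2}\le W\le C$.

The function $V'=V-AW$ is nonpositive for $n=k$ and $n=D$, and $V'\le KV'$ in between. If $a:=\sup V'/W$ were positive, we would have $V'\le aKW\le a(W-D^{-2})$ inside the strip. As $W$ is bounded, this contradicts the definition of $a$. So $V\le AW$. \hfill$\Box$

\begin{lemma}\label{Lholder}
Uniformly in $\omega$, for $n\ge k_0$,
$$
G(x,n,s)\le C,\qquad |G(x,n,s)-G(x',n,s)|\le Cn|x-x'|^{1/8}.
$$
\end{lemma}

\textit{Proof.} We apply Lemma \ref{Lmax} three times with $k=k_0$. First, taking $V=G^D$ and letting $D\to\infty$, we get $G\le C$.

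Second, choose $C_0$ such that $G\le C_0B$ at depth $k_0$, and take
$$
V=G^D-C_0(B-[\phi^-_\lambda]).
$$
Then $V\le C\lambda$ at depth $k_0$, and $V\le C_0(p_s-B)\le Ce^{-cD}$ at depth $D$. In between, $V\le KV+C\sqrt\lambda\,g_n^{1/2}$ by (\ref{phipm}) and (\ref{Bprop}). So $V\le C(\sqrt\lambda+e^{-cD})$. Letting $D\to\infty$, we obtain
\begin{equation}\label{decay}
G(x,n,s)\le C(\sqrt\lambda+e^{-c\lambda n})\qquad\text{if }m^2(x)\ge2\lambda .
\end{equation}

Third, let $\varrho>0$ be small, $\lambda=\varrho^{1/4}$, $D=\lceil\varrho^{-1/3}\rceil$, and
$$
V_0(x,n,s)=|G(x+\varrho,n,s)-G(x,n,s)| .
$$
By (\ref{subst}), the derivative of $f(y-\varphi(x+gy))$ in $x$ has norm at most $2M\|f'\|_1$ in $L^1(dy)$. As $G$ is bounded, it follows that $V_0\le KV_0+C\varrho$.

At depth $k_0$, use (\ref{Gdef}), in which $\Gamma$ has a bounded density. Shifting $x$ by $\varrho$ changes the domain of integration by an interval of length $\varrho$, and changes the integrand by $O(\varrho)$ in $L^1(dx')$. Hence $V_0\le C\varrho$ there.

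At depth $D$ there are two cases. If $m^2(x)\ge3\lambda$, then $m^2(x+\varrho)\ge2\lambda$, and $V_0\le C\sqrt\lambda$ by (\ref{decay}). If $m^2(x)\le3\lambda$, then $[\phi^+_{3\lambda}]\ge1/4$, because $\lambda$ is small and $\lambda D$ is large.

By (\ref{phipm}), the function $V=V_0-4(\sup G)[\phi^+_{3\lambda}]$ thus satisfies the hypotheses of Lemma \ref{Lmax} with $A=C(\sqrt\lambda+\varrho D^2)\le C\varrho^{1/8}$. Consequently $V_0\le C\varrho^{1/8}+C\lambda n\le Cn\varrho^{1/8}$ for $n\le D$. If $n>D$, or if $\varrho$ is not small, this bound follows from $G\le C$. \hfill$\Box$
\vspace{2mm}

Denote $S_n(x)=G(x,n,1)+G(x,n,-1)$.

\begin{lemma}\label{Lrho}
There are bounded, continuous, strictly positive functions $\rho_j(\omega)$ such that, for $n\ge k_0$,
$$
|S_n(x)-\rho_j(\omega)|\le C\big(n|x-z_j|^{1/8}+e^{-cn}\big).
$$
\end{lemma}

\textit{Proof.} Write the equation $G=KG$ at $x=z_j$, where $p_s=1/2$. By (\ref{subst}) and Lemma \ref{Lholder},
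$$
G(z_j,n,s)=\tfrac12\sum\nolimits_\sigma G(z_j,n+\sigma s,\sigma)+O(ng_n^{1/8}).
$$
Summing over $s$, we get $S_{n+1}(z_j)-2S_n(z_j)+S_{n-1}(z_j)=O(e^{-cn})$. So the first differences of $S_n(z_j)$ converge exponentially fast. Their limit is zero, since $S_n$ is bounded. Hence $S_n(z_j)=\rho_j(\omega)+O(e^{-cn})$ for some $\rho_j(\omega)\le C$, and Lemma \ref{Lholder} gives the stated estimate.

By (\ref{Gdef}), Lemma \ref{Locc} and the Markov property, $S_n(z_j)$ is the expectation of a bounded function of $\zeta_1$. The law of $\zeta_1$ depends continuously on $\omega$ in total variation. Thus $\rho_j$ is a uniform limit of continuous functions.

It remains to prove positivity. For $k\ge k_0$ the function $G(\cdot,k,s)$ is continuous, and it is everywhere positive. Indeed, alternating signs lead to depth $k-1$ with one final sign, while alternating down to depth $k$ and then repeating a sign leads there with the other. A last step with sign $-s$ can move the position arbitrarily far in the direction $s$. So the term $\sigma=-s$ in (\ref{Gdef}) is positive.

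For $0<\lambda\le\lambda_0$ take $\phi=\iota_{\lambda_0}e^{-\Theta(m^2+\lambda)Y}$. By (\ref{expo}), $\LL\phi\ge0$, and so by (\ref{Kphi}), $[\phi]\le K[\phi]+Cng_n$. Since $[\phi]$ has compact support in $x$, there is $C'=C'(k,\omega)$, independent of $\lambda$, such that $V=[\phi]-C'G\le0$ at depth $k$. At depth $D$ one has $V\le e^{-\lambda(D-1)}$. Also $ng_n\le Cg_k^{1/4}g_n^{1/2}$ for $n\ge k$. Lemma \ref{Lmax} with $D\to\infty$ now gives $V\le Cg_k^{1/4}$, which is less than $1/4$ for a fixed large $k$. Putting $x=z_j$ and letting $\lambda\to0$, we find $G(z_j,n,s)\ge1/(4C')$ for all $n\ge k$. \hfill$\Box$
\vspace{2mm}

We return to arbitrary small $\eps$ and introduce a small discount rate $\beta>0$. Denote
$$
b=1-\beta,\qquad \delta=|\eps|+\sqrt\beta,\qquad L=\ln^2\delta,\qquad \ell=\delta^{1/(2r)},
$$
$$
\mu=m^2+\eps,\qquad \kappa=\kappa(\mu,\beta),\qquad \kappa_0=\kappa(\eps,\beta).
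$$
We regard $\kappa$ as a function of $m$ or of $x$, as convenient. Symbols $o(\cdot)$ refer to $\delta\to0$, with no relation imposed between $\eps$ and $\beta$. One has $\mu\kappa+\kappa^2/2=\beta$ and
\begin{equation}\label{kap}
\frac\beta\delta\le\kappa_0\le2\delta,\qquad
0<\kappa\le2\kappa_0\min\Big\{1,\frac\delta{m^2}\Big\},\qquad
\Big|\frac{\partial\kappa}{\partial\mu}\Big|\le\frac{2\kappa_0}\delta .
\end{equation}
The first two estimates follow from the identity $\kappa=2\beta/(\sqrt{\mu^2+2\beta}+\mu)$, from $\kappa\le\kappa_0$, and from $\mu\ge m^2/2$ for $m^2\ge2\delta$. For the third, write $|\partial_\mu\kappa|=\kappa/\sqrt{\mu^2+2\beta}\le2$. If $\eps\le0$, then $\kappa_0\ge\delta$; if $\eps>0$, the denominator is at least $\delta/2$.

Fix disjoint intervals $\O_j=(z_j-c_0,z_j+c_0)$, $c_0\le1$. Call $F:\R\to[0,1]$ \textit{admissible} if $F\equiv1$, or if $F$ vanishes outside $\bigcup\O_j$ and has Lipschitz constant at most $1/\delta$. For an initial state $\zeta$ put
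$$
\AA_\zeta(F)=\beta\,\E_\zeta\sum_{t<T}b^tF(x_t),\qquad
\Lambda_\zeta(\psi)=\E_\zeta\sum_{t<T}b^t\,(F\kappa)(x_t)\,\psi(n_t).
$$
In particular, $\AA_\zeta(1)=1-\E_\zeta b^T$.

\begin{lemma}\label{Ldynkin}
Let $0<\eta\le1/2$. For all small $\delta$ there are $1$-Lipschitz functions $\psi_\pm$, vanishing outside $[L/3,4L]$, with $|\psi_\pm|\le C/L$ and $|\sum_{n\in\mathbb Z}\psi_\pm(n)-1/2|\le\eta$, such that
$$
\Lambda_\zeta(\psi_-)-C\kappa_0\delta L^2\le\AA_\zeta(F)\le\Lambda_\zeta(\psi_+)+C\kappa_0\delta L^2
$$
for every admissible $F$ and every $\zeta$ of depth at most $L/2$. For such $\zeta$,
\begin{equation}\label{crude}
1-\E_\zeta b^T\le C\kappa_0L=o(1).
\end{equation}
\end{lemma}

\textit{Proof.} Fix a smooth convex function $\chi_0$ with $\chi_0=0$ on $(-\infty,1]$ and $\chi_0'=1$ on $[2,\infty)$. Put $\chi(X)=L\chi_0(X/L)$. For $a=1\pm\eta$ define
$$
\Phi(X)=e^{-a\kappa\chi(X)},\qquad V(x,n,s)=F(x)\big(1-\Phi(X)\big),\qquad X=n-m(x)s .
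$$
The function $V$ is bounded and vanishes at $\zeta_0$ and $\zeta_T$. Telescoping $b^tV(\zeta_t)$ therefore gives
\begin{equation}\label{tele}
\AA_\zeta(F)=\E_\zeta\sum_{t<T}b^t\big(\beta F(x_t)+b\,\E[V(\zeta_{t+1})\,|\,\F_t]-V(\zeta_t)\big).
\end{equation}

Replace $x_{t+1}$ by $x_t$ in $V(\zeta_{t+1})$. If $n_t<L/2$, this changes nothing. Otherwise, by (\ref{kap}), $1-\Phi$ is $O(\kappa_0n_t)$ and has Lipschitz constant $O(\kappa_0n_t/\delta)$ in $m$. By Lemma \ref{Lstep}, the conditional expectation then changes by at most $C\kappa_0n_t\gamma_t/\delta\le\kappa_0\delta\gamma_t^{1/2}$. By Lemma \ref{Locc}, the total error in (\ref{tele}) is $O(\kappa_0\delta)$. After the replacement, the bracket in (\ref{tele}) equals $F(x_t)R(\zeta_t)$, where
$$
R=\Phi(X)-b\,\E\Phi(X-\Delta-\eps).
$$

Let $n\ge3L$. Using (\ref{Delta}) and $\mu\kappa=\beta-\kappa^2/2$, we get
\begin{align*}
R/\Phi(X)&=1-b\,\E e^{a\kappa(\Delta+\eps)}\\
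&=-(a-1)\big(\beta+a\kappa^2/2\big)+O\big(\kappa^2|m|+\delta(\beta+\kappa^2)\big).
\end{align*}
If $|m|\le\delta^{1/4}$, then $\kappa^2|m|\le\delta^{1/4}\kappa^2$. Otherwise $\kappa\le\beta/\mu\le2\beta/\sqrt\delta$, so that $\kappa^2\le4\beta\delta$. In both cases the remainder is $o(\beta+\kappa^2)$. Hence $(a-1)R\le0$ for small $\delta$.

Let $n<3L$. In this range $\Phi'=O(\kappa)$, $\Phi''=-a\kappa\chi''+O(\kappa^2)$, and $\Phi'''=O(\kappa|\chi'''|+\kappa^2)$. Also $\chi''=O(L^{-1})$ and $\chi'''=O(L^{-2})$, both being supported in $[L,2L]$. Taylor's formula gives
$$
R=\tfrac a2\kappa\chi''(n)\big(1+O(|m|+\delta)\big)
+O\big(\kappa L^{-2}\,\I(n\ge L/2)+\beta+|\mu|\kappa+\kappa^2\big).
$$
Now $|m|/L\le L^{-2}+m^2$, and by (\ref{kap}) each of $\beta$, $|\mu|\kappa$, $\kappa^2$, $\kappa m^2$ is $O(\kappa_0\delta)$. Therefore
$$
\big|R-\tfrac a2\kappa\chi''(n)\big|\le C\kappa L^{-2}\,\I(n\ge L/2)+C\kappa_0\delta .
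$$

Take
$$
\psi_\pm(n)=\tfrac12(1\pm\eta)\chi''(n)\pm CL^{-2}\big(1-\dist(n,[L/2,3L])\big)^+ .
$$
These functions have the required properties, since $\sum_n\chi''(n)=1+O(1/L)$. By Lemma \ref{Locc}, the expected number of $t<T$ with $n_t\le4L$ is $O(L^2)$. So (\ref{tele}) yields both inequalities of the lemma, and the upper one yields (\ref{crude}). \hfill$\Box$
\vspace{2mm}

From now on, the process with $d=1/u$ is marked by the superscript $\circ$, and $\omega$ denotes a state of depth zero with position $x(\omega)$. Put
$$
I_j(F)=\frac12\int_{\O_j}F\kappa\,dx .
$$
By (\ref{kap}), $\kappa\ge\kappa_0/2$ where $m^2\le\delta/4$. Together with the upper bound on $\kappa$, this gives
\begin{equation}\label{Isize}
c\kappa_0\delta^{1/(2r_j)}\le I_j(1)\le C\kappa_0\delta^{1/(2r_j)} .
\end{equation}

\begin{lemma}\label{Lcrit}
Let $\psi$ be one of the functions $\psi_\pm$. Uniformly in $\omega$ and admissible $F$,
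\begin{align*}
\Lambda^\circ_\omega(\psi)&:=\E_\omega\sum_{t<T^\circ}(F\kappa)(x_t^\circ)\,\psi(n_t^\circ)\\
&\phantom{:}=2\sum_n\psi(n)\cdot\sum_j\rho_j(\omega)I_j(F)+o(\kappa_0\ell).
\end{align*}
Moreover, $\P_\omega(T^\circ>t)\le Ct^{-\alpha}$ for all $t\ge1$.
\end{lemma}

\textit{Proof.} One has $\Lambda^\circ_\omega(\psi)=\sum_n\psi(n)\int F\kappa S_n\,dx$. Outside $\bigcup\O_j$ we have $\kappa\le C\kappa_0\delta$, so by Lemma \ref{Locc} this region contributes $O(\kappa_0\delta L^2)=o(\kappa_0\ell)$. In $\O_j$ we have $m^2\ge c|x-z_j|^{2r}$. Replace $S_n$ by $\rho_j(\omega)$ there, and substitute $x=z_j+\ell v$. By Lemmas \ref{Lholder} and \ref{Lrho}, the error is at most
$$
C\kappa_0\ell\int_\R\min\{1,|v|^{-2r}\}\,\min\{1,\,L|\ell v|^{1/8}+e^{-cL}\}\,dv .
$$
The integral tends to zero by dominated convergence, which proves the first statement.

Now let $\eps=0$ and $\beta=1/t$. As $\psi_+\ge0$, Lemma \ref{Ldynkin}, the first statement and (\ref{Isize}) give $1-\E_\omega b^{T^\circ}\le C\kappa_0\ell\le Ct^{-\alpha}$. The left side is at least $(1-e^{-1})\P_\omega(T^\circ>t)$. \hfill$\Box$
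\vspace{2mm}

In particular, $T^\circ<\infty$ a.s. Hence $\QQ H(\omega)=\E_\omega H(\zeta^\circ_{T^\circ})$ defines a Markov kernel $\QQ$ on the states of depth zero.

\begin{lemma}\label{Lcouple}
Uniformly in $\omega$ and admissible $F$,
$$
\AA_\omega(F)=\sum_j\rho_j(\omega)I_j(F)+(1+|x(\omega)|)\,o(\kappa_0\ell).
$$
For every bounded Lipschitz function $H$, uniformly in $\omega$,
$$
\E_\omega[b^TH(\zeta_T);\,T<\infty]=\QQ H(\omega)+(1+|x(\omega)|)\,o(1).
$$
\end{lemma}

\textit{Proof.} Start $\zeta_t$ and $\zeta_t^\circ$ at $\omega$, and couple them step by step. If $n_t^\circ\le5L$, use a maximal coupling of the increments $\gamma_ty_{t+1}$ and $\gamma_t^\circ y_{t+1}^\circ$. If $n_t^\circ>5L$, use a maximal coupling of $y_{t+1}$ and $y^\circ_{t+1}$. Let $\tau_1$ be the first time $t+1$ at which the two coupled variables differ; afterwards the processes run independently. Put
$$
t_*=\lfloor1/(3\delta)\rfloor,\qquad \tau_2=\min\{T^\circ,t_*\},\qquad \tau=\min\{\tau_1,\tau_2\}.
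$$

Call $t$ \textit{good} if $t<\tau_1$ and $t\le\tau_2$. Up to a good time $t$ the two sign sequences agree. Hence
$$
|n_t-n_t^\circ|\le\delta t\le1/3,\qquad |\ln(\gamma_t/\gamma_t^\circ)|\le C\delta t .
$$
Since $n_t^\circ$ is an integer, the resets of the two processes coincide at good times. The difference $x_t-x_t^\circ$ changes only at depths above $5L$, and then by at most $Ce^{-cL}|y^\circ_{t+1}|$. So Lemma \ref{Lx} gives
\begin{equation}\label{xdiff}
\E\max_{t\text{ good}}|x_t-x_t^\circ|\le Ct_*e^{-cL}(1+|x_0|)\le\delta^3(1+|x_0|).
\end{equation}

By A2, the total variation distance between $a+\xi_1$ and $a'+\xi_1$ is at most $C|a-a'|$. The distance between $a+\xi_1$ and $e^\vartheta(a+\xi_1)$ is at most
$$
|\vartheta|\Big(1+\int|a+y|\,|f'(y)|\,dy\Big)\le C|\vartheta|(1+|a|).
$$
Thus, for $t<\tau$, the conditional probability that $\tau_1=t+1$ is at most $C\eta_t$, where
$$
\eta_t=\delta^{-1}|x_t-x_t^\circ|+\delta t\,(1+|x_t^\circ|)\,\I(n_t^\circ\le5L).
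$$
By (\ref{kap}), $F\kappa$ is at most $\kappa_0$ and has Lipschitz constant $O(\kappa_0/\delta)$. Also $1-b^t\le\delta t$. So, for $t<\tau$, the $t$-th terms in $\Lambda_\omega(\psi_\pm)$ and $\Lambda^\circ_\omega(\psi_\pm)$ differ by at most $C\kappa_0\eta_t$.

The tail bound of Lemma \ref{Lcrit} gives $\|\tau_2\|_{10/7}\le Ct_*^{1-0.7\alpha}$. Apply H\"older's inequality with exponents $10/7$, $20$, $4$ to the product
$$
\tau_2\cdot\#\{t<T^\circ:n_t^\circ\le5L\}\cdot\sup_{t\le T^\circ}(1+|x_t^\circ|).
$$
Together with Lemmas \ref{Locc}, \ref{Lx} and (\ref{xdiff}), this yields
$$
\E\sum_{t<\tau}\eta_t\le CL^2\delta^{0.7\alpha}(1+|x_0|).
$$
Since $\P(T^\circ>t_*)\le C\delta^\alpha$, the same bound holds for the probability of the event $\{\tau_1\le\tau_2\}\cup\{T^\circ>t_*\}$. Outside this event, $T=T^\circ=\tau$. On this event, the terms with $t\ge\tau$ in either sum have total conditional expectation $O(\kappa_0L^2)$, by Lemma \ref{Locc} and the strong Markov property. Consequently,
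$$
|\Lambda_\omega(\psi_\pm)-\Lambda^\circ_\omega(\psi_\pm)|\le C\kappa_0L^4\delta^{0.7\alpha}(1+|x_0|).
$$
Here $0.7\alpha=0.35+0.175/r>1/(2r)$, so $L^4\delta^{0.7\alpha}=o(\ell)$. The first statement now follows from Lemmas \ref{Ldynkin} and \ref{Lcrit} and from (\ref{Isize}), because $\eta$ in Lemma \ref{Ldynkin} is arbitrary. The second follows from the bound on the exceptional event, (\ref{xdiff}), and $b^{t_*}\to1$. \hfill$\Box$
\vspace{2mm}

Now start the process from the fixed initial data. Let $\mathbf t$ be independent of it, with $\P(\mathbf t=t)=\beta b^t$, $t\ge0$. Define a finite measure on the states of depth zero by
$$
\nu=\sum_{i\ge1}\E\big[b^{T_i};\ T_i<\infty,\ \zeta_{T_i}\in\cdot\,\big],
$$
and denote its mass by $|\nu|$.

\begin{lemma}\label{Lgeom}
The kernel $\QQ$ has a unique invariant probability $\nu^\circ$. As $\delta\to0$, the measures $\nu/|\nu|$ have bounded first moments and converge weakly to $\nu^\circ$. Put $\bar\rho_j=\int\rho_j\,d\nu^\circ>0$ and $I(F)=\sum_j\bar\rho_jI_j(F)$. Then $|\nu|\,I(1)\to1$, and uniformly in admissible $F$,
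$$
\E F(x_{\mathbf t})=I(F)/I(1)+o(1).
$$
\end{lemma}

\textit{Proof.} Splitting the trajectory at the resets, we have
\begin{equation}\label{split}
\E F(x_{\mathbf t})=\AA_{\zeta_0}(F)+\int\AA_\omega(F)\,\nu(d\omega).
\end{equation}
By (\ref{crude}), the first term is $o(1)$. Taking $F=1$ and using (\ref{crude}) again, we see that $|\nu|\to\infty$.

By Lemma \ref{Locc}, $\sum_tb^t\E\gamma_t\le C(1+|\nu|)$. Multiplying (\ref{lyap}) by $b^{t+1}$ and summing over $t$, we then obtain
\begin{equation}\label{moment}
\sum_tb^t\,\E\gamma_t(1+|x_t|)\le C(1+x_0^2+|\nu|).
\end{equation}
At a reset $\gamma_t=\mstep$. Hence the measures $\nu/|\nu|$ have bounded first moments, and so they are tight.

For bounded Lipschitz $H$, the Markov property and Lemma \ref{Lcouple} give
$$
\int H\,d\nu=O(1)+\int\E_\omega[b^TH(\zeta_T);\,T<\infty]\,\nu(d\omega)=\int\QQ H\,d\nu+o(|\nu|).
$$
The function $\QQ H$ is continuous, being the expectation of a bounded function of $\zeta_1^\circ$. So every limit point of $\nu/|\nu|$ is $\QQ$-invariant.

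From a state $\omega$, one or three positive measurements (depending on the initial sign) lead to a reset. Therefore $\QQ(\omega,\cdot)$ has a component with positive density on $\{x<x(\omega),\ s=1\}$. It follows that no two invariant probabilities are mutually singular. This proves uniqueness, since the positive and negative parts of the difference of two invariant probabilities are invariant. Hence $\nu/|\nu|\to\nu^\circ$.

The functions $\rho_j$ are bounded and continuous. So (\ref{split}) and Lemma \ref{Lcouple} give
$$
\E F(x_{\mathbf t})=o(1)+|\nu|\big(I(F)+o(\kappa_0\ell)\big).
$$
By (\ref{Isize}), $I(1)$ has exact order $\kappa_0\ell$. The case $F=1$ gives $|\nu|I(1)\to1$, and the general case follows. \hfill$\Box$
\vspace{2mm}

Define the weights by
\begin{equation}\label{weights}
w_j=c_*^{-1}\,\bar\rho_j\,(2f(0)a_j)^{-1/r}\,\I(r_j=r),
\end{equation}
where $c_*$ makes their sum equal to one. Fix an index $j$ and a compactly supported Lipschitz function $H:\R\to[0,1]$. For $\delta'$ of the same order as $\delta$, the function
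\begin{equation}\label{test}
F(x)=H\big(v(x)/\delta'^{\,1/(2r)}\big)\,\I(j(x)=j)
\end{equation}
is admissible when $\delta$ is small. To establish a profile it suffices to consider such functions, because the limits will be probability measures.

Suppose that $\eps/\delta'\to\theta$ and $\beta/\delta'^2\to\lambda$, where $\lambda>0$ or $\theta<0$. By (\ref{Isize}), zeros of order less than $r$ contribute $o(I(1))$ to $I(1)$. Near the other zeros, substitute $v=v(x)/\delta'^{\,1/(2r)}$. Dominated convergence, justified by (\ref{kap}), gives
\begin{equation}\label{scale}
I(1)\sim c_*\delta'^{\,2\alpha}\Psi_\theta(\lambda),\qquad
\E F(x_{\mathbf t})\to\frac{w_j}{\Psi_\theta(\lambda)}\int H(v)\,\kappa(\theta+|v|^{2r},\lambda)\,dv .
\end{equation}
If instead $\delta'=\eps>0$ and $\beta/\eps^2\to0$, then $\kappa/\kappa_0\to(1+|v|^{2r})^{-1}$. In this case the same argument gives
\begin{equation}\label{scale2}
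\E F(x_{\mathbf t})\to w_j\int\frac{H(v)\,dv}{1+|v|^{2r}}\Big/\int\frac{dv}{1+|v|^{2r}} .
\end{equation}

To pass to deterministic times we use Kesten's theorem on subordinators \cite[Chapter III, Proposition 2 and Theorem 4]{Ber}: a driftless subordinator with infinite L\'evy measure a.s. passes any fixed level $\tau>0$ by a jump from strictly below $\tau$ to strictly above it. This remains true after killing at an independent exponential time. Apply it to the subordinator with exponent $\Psi_\theta$, and let $\mathcal D(\tau)\le\infty$ be its first value above $\tau$. Then, for each $\tau>0$, a.s. $\mathcal D(\tau)>\tau$ and $\mathcal D$ is constant near $\tau$. Summing over the jumps by the compensation formula, we obtain, for $\tau,\lambda,\lambda'>0$,
\begin{equation}\label{sub}
\int q_\theta(\tau,v)\,dv=1,\qquad
\lambda\int_0^\infty e^{-\lambda\tau}\,\E e^{-\lambda'\mathcal D(\tau)}\,d\tau
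=1-\frac{\Psi_\theta(\lambda')}{\Psi_\theta(\lambda+\lambda')} .
\end{equation}

\begin{lemma}\label{Lfixed}
Let $t\to\infty$, $\eps\to0$ and $\eps\sqrt t\to\theta\in[-\infty,\infty)$. Let $F$ be admissible for $b=e^{-1/t}$, and put $t_\eta=\lfloor(1-\eta)t\rfloor$. Then
$$
\lim_{\eta\to0^+}\ \limsup_{t\to\infty}\ \max_{t_\eta\le k\le t}\E|F(x_k)-F(x_t)|=0 .
$$
\end{lemma}

\textit{Proof.} Let $D_k$ be the first reset after time $k$. A superscript $\lambda$ will indicate the choice $b=e^{-\lambda/t}$. Split the time axis at the resets, the initial piece being negligible by (\ref{crude}). Then Lemmas \ref{Lcouple} and \ref{Lgeom} give
\begin{align*}
\lambda\int_0^\infty e^{-\lambda\tau}\,\E e^{-\lambda'D_{\lfloor\tau t\rfloor}/t}\,d\tau
&=o(1)+\int\big(\AA_\omega^{\lambda+\lambda'}(1)-\AA_\omega^{\lambda'}(1)\big)\,\nu^{\lambda+\lambda'}(d\omega)\\
&=1-I^{\lambda'}(1)/I^{\lambda+\lambda'}(1)+o(1).
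\end{align*}
For finite $\theta$, formula (\ref{scale}) with $\delta'=t^{-1/2}$ shows that this tends to the second expression in (\ref{sub}). For $\theta=-\infty$, formula (\ref{scale}) with $\delta'=|\eps|$ shows that it tends to zero; in this case put $\mathcal D\equiv\infty$.

The expectations under the integral are monotone in $\tau$, and $\E e^{-\lambda'\mathcal D(\tau)}$ is continuous in $\tau$. By the continuity theorem for Laplace transforms, these expectations converge for every $\tau>0$. Since $\lambda'$ is arbitrary, $D_{\lfloor\tau t\rfloor}/t\to\mathcal D(\tau)$ in law on $[0,\infty]$. Hence
$$
\limsup_{t\to\infty}\P\big(D_{t_\eta}\le(1+\eta)t\big)\le\P\big(\mathcal D(1-\eta)\le1+\eta\big),
$$
and the right side tends to zero with $\eta$.

By (\ref{crude}), a visit to depth at most $L/2$ is followed by a reset within $\eta t$ steps with probability $1-o(1)$. So the same upper bound holds for the probability of such a visit during $[t_\eta,t]$. If there is no such visit, Lemma \ref{Lstep} bounds the oscillation of $F(x_k)$ on $[t_\eta,t]$ by
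$$
C\delta^{-1}\sum_{t_\eta\le k<D_{t_\eta}}\gamma_k(1+|\xi_{k+1}|)\,\I(n_k>L/2).
$$
By Lemma \ref{Locc}, the expectation of this expression is at most $C\delta^{-1}e^{-cL}=o(1)$. \hfill$\Box$
\vspace{2mm}

We can now complete the proof of the theorem. The weights (\ref{weights}) do not depend on the initial state, and they are positive exactly when $r_j=r$.

\textit{Statement (b).} Take $F$ from (\ref{test}) with $\delta'=t^{-1/2}$, and put $q_H(\tau)=\int H(v)q_\theta(\tau,v)\,dv$. Apply (\ref{scale}) with $b=e^{-\lambda/t}$. In view of (\ref{lap}) and (\ref{qdef}), it says that for all $\lambda>0$
$$
\int_0^\infty e^{-\lambda\tau}\,\E F(x_{\lfloor\tau t\rfloor})\,d\tau\to
w_j\int_0^\infty e^{-\lambda\tau}q_H(\tau)\,d\tau .
$$
Therefore the averages of $\E F(x_{\lfloor\tau t\rfloor})$ over $1-\eta\le\tau\le1$ converge to the corresponding average of $w_jq_H$. By Fatou's lemma, $q_H$ and $q_{1-H}$ are lower semicontinuous. Their sum equals one by (\ref{sub}), so $q_H$ is continuous. Letting $\eta\to0$ and using Lemma \ref{Lfixed}, we get $\E F(x_t)\to w_jq_H(1)$, as required.

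Let $\theta=0$. By scaling, $\Psi_0(\lambda)$ is proportional to $\lambda^\alpha$, so $U_0(da)$ is proportional to $a^{\alpha-1}da$. Hence $q_0(1,v)$ is proportional to
$$
\int_0^1(1-\tau)^{\alpha-1}\int_0^\infty\big(y\tau^{-1/2}-|v|^{2r}\big)^+e^{-y^2/2}\,dy\,d\tau .
$$
As a function of $v$, the expression $(y\tau^{-1/2}-|v|^{2r})^+$ is a constant times $y^{2\alpha}\tau^{-\alpha}$ times the density of $\mathcal E\,(y^2/\tau)^{1/(4r)}$. The mixing density is thus proportional to $\tau^{-\alpha}(1-\tau)^{\alpha-1}\cdot y^{2\alpha}e^{-y^2/2}$. Under it, $\tau$ and $y^2$ are independent and have the laws of $\mathcal B$ and $\mathcal X$. This proves (b).

\textit{Statement (a).} Fix a small $\eps<0$. Then $\kappa_0\ge2|\eps|$, so by (\ref{Isize}) and Lemma \ref{Lgeom}, $|\nu|$ stays bounded as $\beta\to0$. By (\ref{moment}), $\sum_t\E|x_{t+1}-x_t|<\infty$. Hence $x_\infty$ exists a.s., and $\E F(x_{\mathbf t})\to\E F(x_\infty)$ as $\beta\to0$.

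Take $\delta'=|\eps|$ in (\ref{test}), and choose $\beta=\beta(\eps)\le|\eps|^3$ so small that these two expectations differ by at most $|\eps|$. Now apply (\ref{scale}) with $\theta=-1$, $\lambda=0$. Since
$$
\kappa(-1+|v|^{2r},0)=2(1-|v|^{2r})^+,
$$
we obtain the profile of $x_\infty$. If $\eps\sqrt t\to-\infty$, the same limit in (\ref{scale}) holds with $b=e^{-\lambda/t}$ for every $\lambda>0$. The argument for (b) then applies with a constant in place of $q_H(\tau)$, and gives the same profile for $x_t$.

\textit{Statement (c).} Fix a small $\eps>0$. Summing (\ref{Xinc}) and using $X_t\ge-1$ and Lemma \ref{Locc}, we get $\E T\le(n_0+C)/\eps$ for every initial state. Summing (\ref{lyap}) in the same way, we get
$$
\E_\omega x_T^2\le x(\omega)^2+C-c|x(\omega)| .
$$
So for large $R$ the square of the position at successive resets has drift at most $-1$ outside $[-R,R]$. It follows that the set $\mathcal K=\{n=0,\ |x|\le R\}$ is reached a.s. from every state, and that the mean return time to $\mathcal K$ is bounded on $\mathcal K$.

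From $\mathcal K$, a run of two or of three positive measurements ends at depth zero. By A2, the two-step and the three-step transition probabilities from $\mathcal K$ therefore both dominate a fixed positive multiple of Lebesgue measure on
$$
\{n=0,\ s=1,\ -R-3\le x\le-R-2\}.
$$
Thus $\zeta_t$ is an aperiodic positive Harris recurrent chain. Such a chain converges in total variation to its stationary law from every initial state \cite[Theorem 13.3.3]{MT}.

Consequently, as $\beta\to0$, $\E F(x_{\mathbf t})$ tends to the stationary expectation of $F$. Choosing $\beta(\eps)$ as in the proof of (a) and applying (\ref{scale2}), we obtain the profile $(1+|v|^{2r})^{-1}$. The theorem is proved. \hfill$\Box$

\end{document}
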